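\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Av}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rc}{R_{\mathrm{cen}}}
\newcommand{\Rt}{R_{\mathrm{tree}}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\sco}{\operatorname{sc}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Sharp Message-Length Threshold for Broadcasting\\ on Unobserved Random Recursive Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformly random message of $k$ bits spreads along a very simple increasing or shape exchangeable tree with $n$ vertices, and every edge flips every bit with probability $q$. We observe only the unordered collection of the $n$ copies. Althaus, Hartung and Steiner showed that the majority vote is useless once $q$ reaches an explicit value $f(\alpha)$. For $f(\alpha)<q<\frac12$ and $k\sim c\log n$, we prove an all-or-nothing transition at an explicit constant $c^*$. If $c<c^*$, no yes-or-no question about the original message can be answered asymptotically better than without any data. If $c>c^*$, each original bit can be estimated asymptotically as well as if the entire unlabelled tree were visible.
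\end{abstract}

\section{Introduction}

When a rumour or a file spreads by faulty copying, it is often easier to collect the copies than to find out who copied from whom. Althaus, Hartung and Steiner~\cite{AHS} base their study of broadcasting on the fact that the majority vote needs no information about the tree. For two families of growing trees, they identify a noise level $f(\alpha)$ from which on this vote is no better than a coin toss. An observer who sees the tree can still beat the coin toss at such noise levels, as Addario-Berry, Devroye, Lugosi and Velona~\cite{ADLV} showed for uniform and preferential attachment.

In this article we ask when the tree is really needed. We allow every estimator that can be computed without it, and messages of more than one bit. The bits travel independently, so a longer message does nothing for the bitwise majority. They do, however, travel along the same hidden tree. We show that this is of no use up to a critical length, and that beyond this length it makes up for the missing tree completely.

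\begin{definition}[Tree models]
Let $T_1$ consist of the root $1$. The tree $T_{n+1}$ arises by attaching vertex $n+1$ to a parent $\pa(n+1)\in T_n$, chosen with probability proportional to a weight. In a \emph{very simple increasing (v.s.i.) tree}, the weight of $v$ is $\alpha\deg^+(v)+1$, where $\deg^+$ counts children. In a \emph{shape exchangeable (s.e.) tree} it is $\alpha\deg(v)+1$. We allow $\alpha\ge0$ and $\alpha=-1/d$, with an integer $d\ge2$ for v.s.i.\ trees and $d\ge3$ for s.e.\ trees.
\end{definition}

These families include uniform attachment, linear preferential attachment, and uniform growth inside $d$-ary and $d$-regular trees.

\begin{definition}[Broadcasting process]
The elements of $\Omega=\{-1,1\}^k$ are called \emph{words}. The root holds a uniform word $X_1$. Any other vertex $v$ obtains its word $X_v=(X_{v,1},\dots,X_{v,k})$ by flipping each bit of $X_{\pa(v)}$ with probability $q$. The tree, $X_1$ and all flips are independent. The \emph{census} $\mathcal C_n$ is the multiset $\{X_1,\dots,X_n\}$.
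\end{definition}

\begin{definition}[Optimal risks]
Let $\Rc(n)$ be the smallest error probability of an estimator of $X_{1,1}$ based on $\mathcal C_n$. Let $\Rt(n)$ be the smallest error probability when the tree is observed together with its words, but without root or vertex labels. The model, $\alpha$ and $q$ are known.
\end{definition}

Clearly $\Rt(n)\le\Rc(n)\le\frac12$. The risk $\Rt$ does not depend on $k$, see~\eqref{eq:Rtree}, and is the optimal risk considered in~\cite{ADLV}.

\paragraph{Related results}
Broadcasting of one bit on random recursive trees was introduced in~\cite{ADLV}. For the two families above,~\cite{AHS} proves that the majority fails for $q\ge f(\alpha)$ and has error $O(\sqrt q)$. Kardas, Shneer and Wachtel~\cite{KSW} improved this to $O(q)$ in a larger class of trees. The induced colourings are studied in~\cite{DHW}.

For a fixed alphabet on a regular tree, Mossel and Peres~\cite{MP} showed that the census of a deep level cannot beat the Kesten--Stigum bound. The value $f(\alpha)$ plays the role of that bound here. Large alphabets are known to help when the tree is given~\cite{Mos,Lee}. Logarithmic sequence lengths also appear in phylogenetics~\cite{DMR}, where one sees only the leaves and works on the low-noise side of the Kesten--Stigum bound.

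For root finding in an observed tree we refer to~\cite{SZ,BDL,CX}, whose formula for the posterior of the root we use. Devroye, Lugosi and Maitra~\cite{DLM} find the root of a uniform attachment tree after independent random edges have been added. In Section~\ref{sec:katz} we meet a related problem, with missing edges and with false edges that depend on the tree. Trees planted in independent noise are treated in~\cite{MST}. Our constant $c^*$ has two known relatives: the mutual information threshold for matching correlated databases~\cite{SGE}, and the sparse mixture detection boundary of Ingster~\cite{Ing} and Donoho and Jin~\cite{DJ}.

\paragraph{Outline of the article}
Section~\ref{sec:results} contains the two main theorems and the tools they need. The impossibility result is proved in Section~\ref{sec:lower} and the reconstruction result in Section~\ref{sec:upper}.

\section{Results and preliminaries}\label{sec:results}

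\subsection{Main results}

Put $\theta=1-2q$ and
\[
\big(\gamma,f(\alpha)\big)=
\begin{cases}
\big(\frac{\alpha}{\alpha+1},\frac{\alpha+1}{4}\big)&\text{for v.s.i.\ trees,}\\[2pt]
\big(\frac{\alpha}{2\alpha+1},\frac{2\alpha+1}{4(\alpha+1)}\big)&\text{for s.e.\ trees,}
\end{cases}
\qquad \rho(t)=\gamma+(1-\gamma)t .
\]
Then $q>f(\alpha)$ is equivalent to $\rho(\theta)<\frac12$. We assume $f(\alpha)<q<\frac12$ throughout, so that $\gamma<\rho(\theta)<\frac12$.

Write $\gamma^+=\max(\gamma,0)$ and $D_p(s)=s\log\frac sp+(1-s)\log\frac{1-s}{1-p}$. Let $s_1$ be the smallest $s\in[0,q]$ with $D_q(s)\le\gamma^+D_{1/2}(s)$, and define
\begin{equation}\label{eq:cstar}
s_2=\frac{q^2}{q^2+(1-q)^2},\qquad s^*=\max(s_1,s_2),\qquad
c^*=\frac{1-2\gamma^+}{D_{1/2}(s^*)-2D_q(s^*)} .
\end{equation}

\begin{theorem}\label{thm:lower}
Consider either tree model with $f(\alpha)<q<\frac12$, and let $\limsup k/\log n<c^*$. Then
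\[
\sup_{\varphi:\Omega\to[-1,1]}\E\Big|\E[\varphi(X_1)\mid\mathcal C_n]-\E\varphi(X_1)\Big|\longrightarrow0 .
\]
In particular $\Rc(n)\to\frac12$. Moreover, the total variation distance between the laws of the multiset $\{X_2,\dots,X_n\}$ given $X_1=x$ and given $X_1=x'$ tends to zero, uniformly in $x,x'$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Consider either tree model with $f(\alpha)<q<\frac12$, and let $k/\log n\to c\in(c^*,\infty)$. Then
\[
\Rc(n)-\Rt(n)\longrightarrow0\qquad\text{and}\qquad\limsup_{n\to\infty}\Rt(n)<\tfrac12 .
\]
For every $\varepsilon>0$ there is a $K$ such that, for large $n$, a list of $K$ words computed from $\mathcal C_n$ in polynomial time contains $X_1$ with probability at least $1-\varepsilon$. For v.s.i.\ trees with $\alpha<0$, the whole word $X_1$ can be recovered with probability tending to one.
\end{theorem}

\subsection{Discussion of the results}

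For $\alpha\le0$ we have $s^*=q$, and the critical length is
\[
k=\frac{\log n}{\log2+q\log q+(1-q)\log(1-q)} .
\]
This is the length at which a typical edge can be recognised from the words at its ends. For $d$-ary trees, the optimal error jumps from $\frac12$ to $0$ there.

For $\alpha>0$ the threshold is strictly smaller. The root has about $n^\gamma$ children, and their words form a visible cloud before typical edges can be recognised. If $s_1\le s_2$, the critical length solves $(1+\theta^2)^k=n^{1-2\gamma}$. Otherwise the cloud is first seen through the few children whose words are unusually close to $X_1$.

The main difficulty is Theorem~\ref{thm:lower}. When $2^k$ is much larger than $n$, the census is a sparse point set, and limit theorems for urns with finitely many colours do not apply. Nor can we simply compare the census with independent words, because it contains too many close pairs. We instead expand its law over subtrees containing the root, and use the youngest vertices in one part of the tree to hide each term coming from the other part.

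We make no claim about the boundary cases $c=c^*$ and $q=f(\alpha)$, or about $q\ge\frac12$.

Below, ``whp'' means with probability tending to one. We write $d_T$ for tree distance, $d_H$ for Hamming distance, and $w\succeq v$ if $w$ lies in the subtree of $v$. Since $k=O(\log n)$, we have $2^k=n^{O(1)}$.

\subsection{The threshold as a detection boundary}

Set $e_c(s)=cD_q(s)+\frac12\big(1-cD_{1/2}(s)\big)^+$. One noisy copy of $x$ lands at distance $sk$ from $x$ with probability about $n^{-cD_q(s)}$. The second term of $e_c$ accounts for the fluctuations in the number of unrelated words at that distance.

\begin{lemma}\label{lem:const}
If $0<c<c^*$, then $cD_{1/2}(q)<1$ and $\min_{[0,1]}e_c>\gamma^+$. If $\gamma>0$ and $c>c^*$, then $e_c(s)<\gamma$ for some $s\in(0,q)$.
\end{lemma}

\begin{proof}
The function $D_{1/2}-D_q$ is affine. Hence $D_q-\gamma^+D_{1/2}$ is strictly convex, and the set $I$ on which it is nonpositive is an interval that starts at $s_1$ and contains $q$. Also $D_{1/2}-2D_q$ is strictly concave, with maximum $\log(1+\theta^2)$ at $s_2<q$. So $s^*$ maximises it on $I$, and comparison with $s=q$ gives $c^*D_{1/2}(q)\le1$. The inequality $e_c(s)\le\gamma^+$ is equivalent to
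\begin{equation}\label{eq:two}
cD_q(s)\le\gamma^+\qquad\text{and}\qquad c\big(D_{1/2}(s)-2D_q(s)\big)\ge1-2\gamma^+ .
\end{equation}
These two inequalities imply $s\in I$, and then $c\ge c^*$.

Let $\gamma>0$ and $c>c^*$, and note that $0<s^*<q$. If $cD_q(s^*)<\gamma$, take $s=s^*$. Otherwise let $s\in[s^*,q)$ solve $cD_q(s)=\gamma$. The second inequality in~\eqref{eq:two} is strict at $s$, either because $s=s^*$ or because $s$ is interior to $I$. Increasing $s$ slightly makes both strict.
\end{proof}

\subsection{Weighted subtree sizes as urn processes}

After rescaling, a vertex $v\ne1$ has weight $\gamma\deg^+(v)+1-\gamma$ in both models. The root has weight $\gamma\deg^+(1)+b$, where $b=1-\gamma$ for v.s.i.\ trees and $b=1-2\gamma$ for s.e.\ trees. The total weight of $T_i$ is $i-1+b$. Thus a vertex of positive weight almost surely gets another child, and the root eventually has at least two children. Define
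\[
A^t_v(n)=\sum_{w\succ v,\ w\le n}t^{\,d_T(v,w)-1}.
\]
This is the number of children of $v$ for $t=0$ and the number of its descendants for $t=1$.

\begin{lemma}\label{lem:tree}
Let $t\in[0,1]$ with $\rho(t)>0$. For every $j\in\mathbb N$, and for every $j<0$ close enough to zero,
\begin{equation}\label{eq:mom}
\E\big(1+A^t_v(n)\big)^j\le C_j\,(n/v)^{j\rho(t)}\qquad(1\le v\le n).
\end{equation}
Moreover, the following hold whp, simultaneously for all $v$.
\begin{itemize}
\item[(T1)] The height of $T_n$ is at most $C_0\log n$. If $\gamma\le0$, all degrees are at most $\log^2n$.
\item[(T2)] For fixed $\ell$, the vertex $v$ has at most $n^{o(1)}(n/v)^{\gamma^+}$ descendants within $\ell$ generations. In particular, balls of fixed radius have at most $n^{\gamma^++o(1)}$ vertices.
\item[(T3)] For fixed $t$ as above, $\sum_{w\succeq v}t^{d_T(v,w)}w^{-\rho(t)}\le n^{o(1)}v^{-\rho(t)}$. In particular, $\sum_{w\succeq v}t^{d_T(v,w)}\le n^{o(1)}(n/v)^{\rho(t)}$.
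\end{itemize}
\end{lemma}

\begin{proof}
Write $\rho=\rho(t)$ and let $\rho U_i$ be the sum over $w\succeq v$ of $t^{d_T(v,w)}$ times the weight of $w$ in $T_i$. A new child of $w$ increases both $U$ and $A_v^t$ by $t^{d_T(v,w)}$. So $U_i=U_v+A^t_v(i)$, where $U_v\in\{b/\rho,(1-\gamma)/\rho\}$. The increment $U_{i+1}-U_i$ lies in $[0,1]$ and has conditional mean $\rho U_i/(i-1+b)$.

For the stated $j$, the function $g(U)=\Gamma(U+j)/\Gamma(U)$ is convex and comparable to $U^j$ on $[U_v,\infty)$. For $j<0$, convexity follows from the beta integral. Since $g(U+1)=(1+j/U)g(U)$, bounding $g$ by its chord gives
\[
\E g(U_{i+1})\le\Big(1+\frac{j\rho}{i-1+b}\Big)\E g(U_i),
\]
which proves~\eqref{eq:mom}.

Markov's inequality with large $j$ shows that whp $1+A_v^t(i)\le n^{o(1)}(i/v)^{\rho}$ for all $v\le i\le n$. Summing over dyadic ranges of $w$ gives (T3), and letting $\rho(t)\downarrow\gamma^+$ gives (T2). The recursion for $\E U_i$ also holds for $t=2$. Hence $\E A_1^2(n)=n^{O(1)}$, which bounds the height. The degree bound is trivial for $\gamma<0$ and is a Chernoff bound for $\gamma=0$.
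\end{proof}

We call a tree satisfying (T1)--(T3) \emph{good}. Only finitely many values of $\ell$ and $t$ will be used.

\subsection{The census as a polynomial}

Take commuting variables $z_y$, $y\in\Omega$, and identify the law of a random multiset $\{Y_i\}$ with $\E\prod_iz_{Y_i}$. We call this a \emph{probability polynomial}. Independent unions correspond to products. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative, and the distance it gives to two laws is twice their total variation distance.

Let $\Av$ denote the uniform average over $\Omega$, and $\|\varphi\|_2^2=\Av\varphi^2$. Let $P$ be the transition matrix of one edge. For a function $g$ on $\Omega$ with real or polynomial values, put
\[
\bar g=\bar Pg=\Av g,\qquad Q=P-\bar P .
\]
We write $z$ both for the function $y\mapsto z_y$ and for multiplication by it, and set $\zeta=z-\bar z$. We have $Q^\ell=P^\ell-\bar P$ for $\ell\ge1$, and the product structure of $P$ gives
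\begin{equation}\label{eq:mix}
(1-\theta^\ell)^k\le2^kP^\ell(x,y)\le(1+\theta^\ell)^k,\qquad\sum_y|Q^\ell(x,y)|\le\min(2,k\theta^\ell).
\end{equation}
For a finite rooted tree $\tau$ whose root has the branches $\tau_1,\tau_2,\dots$, define recursively
\[
F_\tau=z\prod_iPF_{\tau_i},\qquad W_\tau=Q\Big(z\prod_iW_{\tau_i}\Big).
\]
Thus $F_\tau(y)$ is the law of the census of $\tau$ with root word $y$. In $W_\tau$, every edge carries $Q$ in place of $P$, including one extra edge above the root.

\section{Proving Theorem~\ref{thm:lower}}\label{sec:lower}

Appending bits to the message only gives the observer more information, so we may assume $k/\log n\to c\in(0,c^*)$. By Lemma~\ref{lem:const} we can fix $\beta,\lambda$ with
\[
\gamma^+<\beta<\min e_c,\qquad\max(\beta,\rho(\theta))<\lambda<\tfrac12,
\]
and then $\delta>0$ so small that
\begin{equation}\label{eq:delta}
\beta+2\delta<\min e_c,\qquad cD_{1/2}(q)<1-2\delta,\qquad\delta(1+\lambda/\beta)<\tfrac12-\lambda .
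\end{equation}
Under $P(x,\cdot)$, the quantity $\log(2^kP(x,y))$ is a sum of $k$ bounded independent variables with mean $D_{1/2}(q)$. By Hoeffding's inequality, after decreasing $\delta$, we can split $P$ into nonnegative matrices
\begin{equation}\label{eq:split}
P=P'+P'',\qquad2^kP'\le n^{1-2\delta},\qquad\sum_yP''(x,y)\le n^{-\delta}.
\end{equation}
Put $N=n^{1-\delta}$ and fix $L$ with $n^{-\delta/4}\le2^kP^L\le n^{\delta/4}$ for large $n$.

\begin{definition}[Masks]
A \emph{shape} is a finite rooted tree that can occur as the subtree of a vertex $v\ne1$. For a shape $\tau$, a \emph{$\tau$-mask} is a probability polynomial $\Pi$ such that
\begin{equation}\label{eq:mask}
\big\|\Pi\cdot\Av[\varphi\,(F_\tau-\bar F_\tau)]\big\|\le N^{-1/2}\|\varphi\|_2\qquad\text{for all }\varphi:\Omega\to\mathbb R .
\end{equation}
A \emph{mask of order $r$} is a product which contains, for each shape $\tau$ with at most $r$ vertices, $r$ factors that are $\tau$-masks. For a polynomial-valued function $g$, let $\|g\|_r$ be the supremum of $\|\Pi\,g(x)\|$ over all $x\in\Omega$ and all masks $\Pi$ of order $r$.
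\end{definition}

One may think of a $\tau$-mask as $N$ independent copies of $\tau$ with uniform root words, among which one more copy is hidden. The seminorms $\|\cdot\|_r$ decrease in $r$ and satisfy
\[
\|gh\|_{r+r'}\le\|g\|_r\|h\|_{r'},\qquad\|zg\|_r\le\|g\|_r,\qquad\|\zeta g\|_r\le2\|g\|_r .
\]
A real matrix increases them by at most the factor given by its largest absolute row sum. We write $\|\cdot\|_*$ when a bound holds for some $r$ independent of $n$.

Let $H_1$ be the subtree of vertex $2$, and let $H_2$ be the forest of all other branches of the root. For a fixed union $H$ of branches $\tau_i$ of the root, its census has law $u_H(x)=\prod_iPF_{\tau_i}(x)$ when the root sends the word $x$.

\begin{lemma}\label{lem:masks}
Fix $r$ and $i\in\{1,2\}$, and let the root send $x$ to $H_i$. There is a $\sigma$-field $\mathcal G$, determined by $T_n$ and the flips in $H_i$, with the following properties. The labelled forest $H_{3-i}$ is $\mathcal G$-measurable. Whp, uniformly in $x$, the law of the census of $H_i$ given $\mathcal G$ is a monomial times a mask of order $r$.
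\end{lemma}

\begin{lemma}\label{lem:forget}
If $H$ is a union of branches of the root of a good tree, then $\|u_H-\bar u_H\|_*\le n^{-\delta+o(1)}$, uniformly in $H$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u(x_1,x_2)$ be the law of the census of $H_1\cup H_2$ when the root sends $x_i$ to $H_i$. Take $r$ from Lemma~\ref{lem:forget} and $\mathcal G$ from Lemma~\ref{lem:masks} with $i=2$. Given $\mathcal G$, the two censuses are independent, and whp the second contains a mask. Hence $\|u(x,x)-u(x',x)\|\to0$. Exchanging the roles of $H_1$ and $H_2$ gives $\|u(x',x)-u(x',x')\|\to0$. Both limits are uniform, which proves the last assertion.

For the first assertion, centre $\varphi$, so that $\Av\varphi=0$ and $|\varphi|\le2$. For any fixed word $x'$,
\[
\E\big|\E[\varphi(X_1)\mid\mathcal C_n]\big|=\big\|\Av_x[\varphi(x)z_x\,u(x,x)]\big\|\le\big\|u(x',x')\,\Av[\varphi\zeta]\big\|+o(1).
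\]
By Lemma~\ref{lem:masks} and~\eqref{eq:mask} for the one-vertex shape, this is at most $2N^{-1/2}+o(1)$.
\end{proof}

\subsection{Proving Lemma~\ref{lem:forget}}

The \emph{stem} of a rooted tree is the path from its root to the first vertex that does not have exactly one child. Its length is its number of vertices.

\begin{lemma}\label{lem:paths}
There are constants $r$ and $R$ such that the following hold.
\begin{itemize}
\item[(a)] $\|(Qz)^\ell g\|_{r+r'}\le n^{o(1)}\theta^\ell\|g\|_{r'}$ for all $g$, all $r'$ and all $\ell\le C_0\log n$.
\item[(b)] For a fixed shape $S$ with $j$ leaves, $\|W_S\|_*=O(n^{-(\beta+\delta)j})$.
\item[(c)] For a fixed shape $S$ whose stem is longer than $R$, $\|W_S\|_*=O(n^{-1/2+\delta})$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that for every $A$ there is a $J$ such that, for all $\ell_1,\dots,\ell_J\ge1$,
\begin{equation}\label{eq:chain}
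\|Q^{\ell_1}\zeta\,Q^{\ell_2}\zeta\cdots Q^{\ell_J}\zeta\,g\|_{J+r'}\le n^{-A}\|g\|_{r'} .
\end{equation}
We use the little Grothendieck theorem~\cite[Section 5]{Pis} in its dual form: for an operator $B$ from a real Hilbert space to a finite-dimensional $\ell^1$, there are a probability vector $\mu$ and an operator $B'$ into $\ell^2$ with $(B\varphi)_i=\sqrt{\mu_i}\,(B'\varphi)_i$ and $\|B'\|\le2\|B\|$. Apply this to $\varphi\mapsto\Pi_i\Av[\varphi\zeta]$, where $\Pi_1,\dots,\Pi_J$ are masks for the one-vertex shape. Norms of Hilbert space operators multiply under tensor products. So the Cauchy--Schwarz inequality gives, for every $\Psi:\Omega^J\to\mathbb R$,
\begin{equation}\label{eq:tensor}
\big\|\Pi_1\cdots\Pi_J\,\Av[\Psi(y_1,\dots,y_J)\,\zeta_{y_1}\cdots\zeta_{y_J}]\big\|\le2^JN^{-J/2}\|\Psi\|_2 .
\end{equation}

Writing $g=\sum_y\one_{\{y\}}g(y)$, it suffices to prove~\eqref{eq:chain} for indicator functions, at the cost of a factor $2^k$. Split
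\[
Q^\ell=(P^{\ell-1}P'-\bar P)+P^{\ell-1}P''.
\]
By~\eqref{eq:split}, the first part has entries of modulus at most $2^{-k}n^{1-2\delta}$ and absolute row sums at most $2$. The second has row sums at most $n^{-\delta}$. A term with at least $h$ second parts has norm $O(n^{-\delta h})$. Any other term is of the form~\eqref{eq:tensor}, with
\[
\|\Psi\|_2^2\le\|\Psi\|_\infty\|\Psi\|_1\le n^{(1-2\delta)J}2^{kh}2^J,
\]
and so has masked norm $O(n^{-\delta J/2}2^{kh/2})$. Choosing first $h$ and then $J$ large proves~\eqref{eq:chain}.

(a) Expand every $z$ as $\bar z+\zeta$. The factors $\bar z$ are constants of norm one. There are at most $(\ell+1)^J$ terms with fewer than $J$ factors $\zeta$. By~\eqref{eq:mix}, each is at most $(2k)^J\theta^\ell\|g\|_{r'}$. In the remaining terms we apply~\eqref{eq:chain} to the first $J$ factors $\zeta$. Their sum is at most $8^\ell n^{-A}\|g\|_{r'}$, and $8^\ell n^{-A}\le\theta^\ell$ if $A$ is large.

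(b) Split $(Qz)(x)=\sum_yP(x,y)\zeta_y$ according to $i=d_H(x,y)$. The sphere of radius $i$ has $P(x,\cdot)$-measure at most $e^{-kD_q(i/k)}$, and its uniform measure $\mu_i$ is at least $e^{-kD_{1/2}(i/k)}/(k+1)$. By~\eqref{eq:mask}, the average of $\zeta$ over this sphere has masked norm at most $\min(2,(N\mu_i)^{-1/2})$. Hence
\[
\|Qz\|_1\le n^{-\min e_c+\delta/2+o(1)}\le n^{-\beta-\delta}.
\]
Now sum over the words at the inner vertices of $S$. This writes $W_S(x)$ as a linear combination, with total absolute coefficient at most $2^{|S|}$, of monomials times products of $j$ values of $Qz$. Use one mask for each of these values.

(c) Take $J$ from~\eqref{eq:chain} with $A=1$, and put $R=JL$. Group the first $R$ vertices of the stem into $J$ blocks of length $L$. Expand $z=\bar z+\zeta$ one block at a time from the top, and stop expanding a term as soon as a block consists only of factors $\bar z$. Terms that never stop contain at least $J$ factors $\zeta$ and are $O(1/n)$ by~\eqref{eq:chain}.

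Every other term is an operator of norm at most $4^R$ applied to $Q^LW_{S'}$, where $S'$ is the part of $S$ below the last expanded block. Expand $Q=P-\bar P$ on the edges inside $S'$. Then $Q^LW_{S'}(x)$ becomes a signed sum of at most $2^{|S|}$ terms, each a probability polynomial times
\[
Q^{L+1}F_\tau(x)=\Av_y\big[2^kP^{L+1}(x,y)\,(F_\tau(y)-\bar F_\tau)\big]
\]
for some shape $\tau\subseteq S'$. A $\tau$-mask bounds this by $n^{\delta/4}N^{-1/2}\le n^{-1/2+\delta}$.
\end{proof}

Fix a good tree. A \emph{skeleton below $v$} is a connected set of vertices whose top vertex is a child of $v$.

\begin{lemma}\label{lem:count}
For each fixed $j\ge1$ and uniformly in $v$, the sum of $\|W_S\|_*$ over all skeletons $S$ below $v$ with $j$ leaves is at most $n^{-\delta j+o(1)}$.
\end{lemma}

\begin{proof}
Let $w$ be the end of the stem of $S$, and let $S_i$ be the branches of $S$ at $w$. There are none or at least two of them, and
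\begin{equation}\label{eq:stem}
W_S=(Qz)^{d_T(v,w)}\prod_iW_{S_i}.
\end{equation}
Recursively, call $S$ \emph{short} if its stem has length at most $R$ and all $S_i$ are short. Otherwise call it \emph{long}.

A short skeleton has at most $2Rj$ vertices and is determined by its leaves. By (T2) there are at most $n^{o(1)}(n/v)^{\beta j}$ of them. By Lemma~\ref{lem:paths}(b), they contribute at most
\begin{equation}\label{eq:short}
n^{-\delta j+o(1)}v^{-\beta j}.
\end{equation}

We show by induction on $j$ that the long skeletons contribute at most $n^{-\delta j+o(1)}v^{-\lambda}$. The solution of $\rho(t)=\lambda$ satisfies $\theta<t<1$. By (T3), it is therefore enough to bound the contribution of the long skeletons with a given $w$ by
\begin{equation}\label{eq:givenw}
n^{-\delta j+o(1)}\,\theta^{d_T(v,w)}\,w^{-\lambda}.
\end{equation}
There are three cases.

\emph{Some branch is long.} All branches have fewer than $j$ leaves. The induction hypothesis and~\eqref{eq:short} bound the sum of $\prod_i\|W_{S_i}\|_*$ by $n^{-\delta j+o(1)}w^{-\lambda}$. Now apply Lemma~\ref{lem:paths}(a) to~\eqref{eq:stem}.

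\emph{No branch is long and $\beta j\ge\lambda$.} Then $j\ge2$, so branches exist. By~\eqref{eq:short}, the same sum is at most $n^{-\delta j+o(1)}w^{-\beta j}$, and we conclude in the same way.

\emph{No branch is long and $\beta j<\lambda$.} The stem is longer than $R$. Apply Lemma~\ref{lem:paths}(c) to its last $R+1$ vertices together with the branches, and (a) to the rest of the stem. This gives $\|W_S\|_*\le n^{-1/2+\delta+o(1)}\theta^{d_T(v,w)}$. There are at most $n^{o(1)}(n/w)^{\beta j}\le n^{o(1)}(n/w)^\lambda$ choices of branches. Since $\lambda-\frac12+\delta\le-\delta j$ by~\eqref{eq:delta}, we obtain~\eqref{eq:givenw}.
\end{proof}

Lemma~\ref{lem:count} only covers a bounded number of leaves. We therefore stop the expansion early, in an order which leaves the unexpanded part attached to a single path.

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
Write $u_H(x)$ as a sum over the words of all vertices of $H$, with a factor $P$ for each edge and a factor $z$ for each vertex. Visit the vertices in depth-first order. At a vertex $v$, split the factor of the edge above it as $P=\bar P+Q$. In the term with $\bar P$, the subtree of $v$ contributes a probability polynomial that depends on no other word, and we skip this subtree. In the term with $Q$, we mark $v$ and go on to its children. We stop expanding a term as soon as its marked forest has $J+1$ leaves, where $J$ is a large constant.

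The term without marks is a probability polynomial $u_0$ that does not depend on $x$. Any other term that is never stopped is a probability polynomial times $\prod_iW_{S_i}(x)$, where the $S_i$ are skeletons below the root with between $1$ and $J$ leaves in total. By Lemma~\ref{lem:count}, these terms sum to at most $n^{-\delta+o(1)}$ in $\|\cdot\|_*$.

Consider a term that is stopped when $v$ is marked. All marked vertices off the path from the root to $v$ have been explored completely. They form skeletons $S_i$ below vertices of the path, with exactly $J$ leaves in total. All unexplored subtrees also hang from the path. Once the words on the path are fixed, these subtrees contribute probability polynomials. Summing over the words on the path costs a factor of at most $2^{C_0\log n}$. So the term is bounded by $2^{C_0\log n}\prod_i\|W_{S_i}\|_*$.

There are at most $n$ choices of $v$, and $O(\log n)$ choices of the attachment point of each skeleton. By Lemma~\ref{lem:count}, the stopped terms sum to at most $n^{1+C_0\log2-\delta J+o(1)}$. For large $J$ we obtain $\|u_H-u_0\|_*\le n^{-\delta+o(1)}$. Averaging over $x$ gives the same bound for $\bar u_H-u_0$.
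\end{proof}

\subsection{Proving Lemma~\ref{lem:masks}}

\emph{Step 1: slots.} A \emph{twig} is a path on $L$ vertices that is the entire subtree, in $T_{\lfloor n/2\rfloor}$, of its top vertex. We consider the twigs in $H_i$ and call their bottom vertices \emph{slots}. Distinct twigs are disjoint.

To count them, use the usual continuous-time embedding, in which every vertex independently gives birth at a rate equal to its weight. The total rate at size $j$ is $j-1+b$. So the doublings from size $n/4$ to $n/2$ and from $n/2$ to $n$ each take time $\log2+o(1)\in(\frac12,1)$ whp.

By~\eqref{eq:mom} with $t=1$ and $j<0$, the forest $H_i$ has $n^{1-o(1)}$ vertices whp when the tree has size $\lfloor n/4\rfloor$. At least half of them have at most one child, and hence weight $1-\gamma$ or $1$. Independently and with probability bounded below, each of these grows a new branch that is a path on $L$ vertices within time $\frac12$, and this branch does not change until time $1$. Hence there are $n^{1-o(1)}$ slots whp.

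Using only $T_{\lfloor n/2\rfloor}$, divide the slots evenly into boundedly many classes, one for each factor of a mask of order $r$. Consider a class belonging to the shape $\tau$. Call a slot \emph{empty} if it has no child in $T_n$. Call it \emph{occupied} if it has exactly one child, the subtree of this child is $\tau$, and exactly $\lfloor qk\rfloor$ bits flip on the edge to this child. We keep the empty and the occupied slots. Let $m$ be their number and $M$ the number of occupied ones.

The same argument for the second doubling shows that whp a positive fraction of the class is empty and a positive fraction has exactly one child, with subtree $\tau$. The condition on the flips has probability of order $k^{-1/2}$. Hence whp
\[
m=n^{1-o(1)},\qquad M+1\le m/2,\qquad\kappa:=\frac{m-M}{M+1}=n^{o(1)}.
\]

For a kept slot $j$, write $j\sim y$ if $d_H(X_j,y)=\lfloor qk\rfloor$. Let $\nu(y)$ be the number of such slots in the class, and let $V=\binom{k}{\lfloor qk\rfloor}$. Condition on the tree, on the kept slots and on the words at the parents of the twigs. The words of the slots are then independent, with laws bounded below by $n^{-\delta/4}2^{-k}$. By~\eqref{eq:delta} and a Chernoff bound, whp
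\begin{equation}\label{eq:cover}
\nu(y)\ge n^{1-\delta/2}\,V2^{-k}\ge n^\delta\qquad\text{for all }y\in\Omega .
\end{equation}

\emph{Step 2: conditioning.} Let $\mathcal G$ record the kept slots, the value of $M$ in each class, the labelled tree except for the parts strictly below kept slots, and the words on the recorded part of $H_i$. The slots are leaves of $T_{\lfloor n/2\rfloor}$ of equal weight. So the law of the process is invariant under exchanging what grows below two slots of a class, together with its flips. Given $\mathcal G$, the occupied sets of the classes are therefore independent and uniform. The conditional law of the census of $H_i$ is a monomial times one factor
\[
\Pi=\E\prod_{j\in O}F_\tau(Y_j)
\]
for each class. Here $O$ is a uniform $M$-subset of the $m$ kept slots, and the $Y_j$ are independent and uniform on $\{y:j\sim y\}$. It remains to deduce~\eqref{eq:mask} from~\eqref{eq:cover}. We may assume $\Av\varphi=0$ and $\|\varphi\|_2=1$. Call a quantity \emph{negligible} if it is smaller than every power of $n$.

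\emph{Step 3: inserting one more copy.} The product $\Pi F_\tau(y)$ adds a copy of $\tau$ with root word $y$. Assign this copy to a uniformly chosen empty slot $j\sim y$. By~\eqref{eq:cover}, such a slot exists except with negligible probability.

Now let $O'$ be a uniform $(M+1)$-subset, and let $e(y)$ count the slots $j\sim y$ outside $O'$. Since $\binom m{M+1}/\binom mM=\kappa$, the configuration after the insertion has density $\kappa V\sum_{j\in O'}\one\{Y_j=y\}/(e(y)+1)$ with respect to the law of $(O',(Y_j)_{j\in O'})$. Up to an error of negligible norm, therefore,
\[
\Pi\,\Av[\varphi F_\tau]=\E\Big[G\prod_{j\in O'}F_\tau(Y_j)\Big],\qquad
G=\kappa V2^{-k}\sum_{j\in O'}\frac{\varphi(Y_j)}{e(Y_j)+1}.
\]
The right side has norm at most $\E|G|$. Setting all $z_y=1$ shows that $\E G$ is negligible, so it suffices to bound $\Var G$.

By Hoeffding's inequality for sampling without replacement, $e(y)\ge\nu(y)/4$ for all $y$, except with negligible probability. As $|G|\le n^{O(1)}$, the exceptional sets contribute negligibly below. Put
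\[
\Sigma=\kappa^2V4^{-k}\sum_y\frac{\varphi(y)^2}{\nu(y)}\le n^{-1+\delta/2+o(1)}.
\]
Independence of the $Y_j$ gives $\Var(G\mid O')\le\kappa^2V4^{-k}\sum_y\varphi(y)^2\nu(y)/(e(y)+1)^2\le16\Sigma$. The conditional mean is
\[
h(O')=\kappa2^{-k}\sum_y\varphi(y)\Big(\frac{\nu(y)+1}{e(y)+1}-1\Big).
\]
Exchanging the roles of two slots $j,j'$ changes $h$ by at most $b_j+b_{j'}$, where $b_j=16\kappa2^{-k}\sum_{y:\,j\sim y}|\varphi(y)|/\nu(y)$. The spectral gap of the Bernoulli--Laplace model~\cite{DS} gives, for any function of a uniform subset of fixed size,
\[
\Var h\le\frac1{2m}\sum_{j<j'}\E\big(h(O')-h((j\,j')O')\big)^2 .
\]
In our case this is at most $\sum_jb_j^2\le256\Sigma$, by the Cauchy--Schwarz inequality. Thus $\Var G=o(1/N)$, which proves~\eqref{eq:mask}.\qed

\section{Proving Theorem~\ref{thm:upper}}\label{sec:upper}

We recover the words of the oldest vertices and the relative sizes of their subtrees. For $t\in[0,1]$ with $\sigma=\rho(t)>0$, put $\xi_v=n^{-\sigma}A^t_v(n)$. By~\eqref{eq:mom},
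\begin{equation}\label{eq:tight}
\begin{gathered}
\text{each }\xi_v\text{ is bounded away from }0\text{ in probability,}\\
\max_v\xi_v\text{ is tight, and so is }\max\{v:\xi_v\ge a\}\text{ for each }a>0 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:score}
Let $c>c^*$. There are such a $t$ and a \emph{score} $\sco:\Omega\to\mathbb R$, computable from $\mathcal C_n$ in polynomial time, with the following properties. Write $\mathcal L_a=\{y:\sco(y)\ge a\}$.
\begin{itemize}
\item[(S1)] For each $a>0$, $\lim_{K\to\infty}\liminf_n\Pp(\mathcal L_a\subseteq\{X_1,\dots,X_K\})=1$.
\item[(S2)] For each $v$, $\lim_{a\downarrow0}\liminf_n\Pp(X_v\in\mathcal L_a)=1$.
\item[(S3)] There is a tight sequence $K_n$ such that $(\sco(X_v)-\xi_v)\one\{v>K_n\}\to0$ in probability for each $v$. If $\alpha>0$, then $t=0$ and $K_n=0$.
\end{itemize}
\end{lemma}

Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

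\begin{lemma}\label{lem:prop}
Fix $u\ge2$ and put $\chi_w=\chi(\xi_w/a)$. As first $n\to\infty$ and then $a\downarrow0$, we have, in probability,
\[
\sum_w\chi_w\to\infty\qquad\text{and}\qquad\frac{\sum_{w\succeq u}\chi_w}{\sum_w\chi_w}-\frac{\#\{w\le n:w\succeq u\}}n\to0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By (S1) and (S2), the $K$ words of highest score form the required list.

\emph{The observer who sees the tree.} Give the vertices uniformly random names, and let $\pi(v)$ be the posterior probability that $v$ is the root. Given the unrooted tree, the law of the words does not depend on the position of the root. So $\pi$ depends on the tree only, and
\begin{equation}\label{eq:Rtree}
\Rt(n)=\frac12-\frac12\E\Big|\sum_v\pi(v)X_{v,1}\Big|\le\frac12-\frac12\E\sum_v\pi(v)^2 .
\end{equation}
Here we used $|x|\ge x^2$ on $[-1,1]$ and $\E[X_{v,1}X_{w,1}\mid T_n]=\theta^{d_T(v,w)}\ge0$.

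Let $Z_a$ be the set of vertices whose removal leaves no component larger than $(1-a)n$. Then $\E\pi(Z_a)=\Pp(1\in Z_a)$. By~\eqref{eq:tight} with $t=1$, applied to the first two children of the root, this is close to one for small $a$. A member of $Z_a$ has a subtree of size at least $an$, so the labels in $Z_a$ are tight. Therefore
\begin{equation}\label{eq:pitight}
\lim_{K\to\infty}\liminf_n\E\,\pi(\{1,\dots,K\})=1,
\end{equation}
and~\eqref{eq:Rtree} gives $\limsup\Rt(n)<\frac12$.

\emph{Distances from the census.} For fixed $u,v$, the overlap $\langle X_u,X_v\rangle/k$ converges in probability to $\theta^{d_T(u,v)}$. So the words $X_1,\dots,X_K$ are distinct whp, and we identify them with their vertices. By (S1), for each $a$ we can read off all tree distances within $\mathcal L_a$ whp.

In a v.s.i.\ tree with $\alpha=-1/d$, every vertex eventually has $d$ children. Choose $a$ small and then $a'$ much smaller. With probability close to one, $X_1$ is the only member of $\mathcal L_a$ with exactly $d$ neighbours in $\mathcal L_{a'}$. This proves the theorem for these trees, and we exclude them from now on.

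\emph{The posterior from the census.} The probability of a labelled tree is a function of its degree sequence times $\psi(\deg(1))$. Here $\psi\equiv1$ for s.e.\ trees and $\psi(j)=1+\alpha(j-1)$ for v.s.i.\ trees. The number of increasing labellings with a given root is $n!$ divided by the product of the subtree sizes. As in~\cite{SZ,BDL,CX}, it follows that for adjacent $v,w$,
\begin{equation}\label{eq:ratio}
\frac{\pi(v)}{\pi(w)}=\frac{\psi(\deg v)}{\psi(\deg w)}\cdot\frac{n_{vw}}{n-n_{vw}},
\end{equation}
where $n_{vw}$ counts the vertices closer to $v$ than to $w$.

Let $\Gamma$ be the connected component, within $\mathcal L_a$, of a word of highest score. The label of this word is tight by (S1) and (S2). For any large $K$, taking $a$ small thus ensures $\{1,\dots,K\}\subseteq\Gamma$ with probability close to one. By~\eqref{eq:pitight}, $\pi(\Gamma)$ is then close to one. For this fixed $a$, the labels in $\Gamma$ are tight.

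We estimate~\eqref{eq:ratio} along the edges of $\Gamma$. The first factor equals $1$, except for v.s.i.\ trees with $\alpha>0$, where it is $(1+o(1))\sco(X_v)/\sco(X_w)$ by (S3). For the second factor, give each word $y$ the weight $\chi(\sco(y)/a')$, and compute the fraction of the total weight that is closer to $v$ than to $w$ in the tree. By (S1), (S3) and~\eqref{eq:tight}, these weights differ from those in Lemma~\ref{lem:prop} by at most $K_n+o(1)$ in total. For small $a'$, the fraction is therefore close to $n_{vw}/n$, which is bounded away from $0$ and $1$ in probability.

Multiplying the estimated ratios and normalising on $\Gamma$, we obtain for every $\varepsilon>0$ a probability vector $\hat\pi$, computed from $\mathcal C_n$, with $\limsup_n\E\sum_v|\hat\pi(v)-\pi(v)|\le\varepsilon$. The sign of $\sum_v\hat\pi(v)X_{v,1}$ then has error at most $\Rt(n)+\varepsilon+o(1)$.
\end{proof}

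\subsection{Proving Lemma~\ref{lem:prop}}

Write $a=K^{-\sigma}$. By~\eqref{eq:mom} with $j<0$, $\Pp(\chi_w=1)\to1$ uniformly in $w\le K^{2/3}$. Hence $\sum_w\chi_w\ge K^{2/3}/2$ with probability tending to one.

Let $p_i$ be the fraction of the weight of $T_i$ that lies in the subtree of $u$. This is a bounded martingale, and it differs from the fraction of vertices in that subtree by $O(1/i)$. Put $\Delta_w=\one\{w\succ u\}-p_{w-1}$ for $w>u$. Since $p_i$ converges, it suffices to show
\begin{equation}\label{eq:second}
\E\Big(\sum_{w>u}\Delta_w\chi_w\Big)^2=O(K\log K).
\end{equation}

Let $u<w<w'$. The total weight is deterministic, so a subtree, or a pair of disjoint subtrees, evolves without reference to the rest of the tree. In particular $\chi_{w'}$ is independent of $T_{w'}$, and $0\le\E[\chi_w\chi_{w'}\mid T_{w'}]\le\E\chi_{w'}$. Given $T_{w'-1}$, this conditional expectation has the same value for all choices of $\pa(w')$ outside the subtree of $w$. Since $\E[\Delta_{w'}\mid T_{w'-1}]=0$, we may subtract that value and obtain
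\[
\big|\E[\Delta_w\Delta_{w'}\chi_w\chi_{w'}]\big|\le\Pp(w'\succ w)\,\E\chi_{w'}=\frac{1-\gamma}{w-1+b}\,\E\chi_{w'} .
\]
By~\eqref{eq:mom}, $\E\chi_{w'}\le C\min(1,(K/w')^2)$. Summation gives~\eqref{eq:second}.\qed

\subsection{Proving Lemma~\ref{lem:score} for $\alpha>0$}

Here $t=0$ and $\xi_v=n^{-\gamma}\deg^+(v)$. We scan $\Omega$ for the clouds formed by the children of old vertices. Take $s\in(0,q)$ from Lemma~\ref{lem:const}, let $B_y$ be the Hamming ball of radius $sk$ around $y$, and let $\mu$ be its uniform measure. Write $h(j)=P\one_{B_y}(x)$ when $d_H(x,y)=j$, and put $p=h(0)$ and $\Lambda=n^\gamma p$. The function $h$ is decreasing. For a new, sufficiently small $\delta>0$,
\begin{equation}\label{eq:ball}
\begin{gathered}
\Lambda\ge n^\delta\max(1,\sqrt{n\mu}),\qquad\mu\le\|P^\ell\one_{B_y}\|_\infty\le n^{-\delta}p\quad(\ell\ge2),\\
h(1)\le(1-\theta/k)\,p,\qquad h(j)\le n^{-\delta}p\quad(j\ge qk/4).
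\end{gathered}
\end{equation}
The first bound restates $e_c(s)<\gamma$. The second and the fourth are Chernoff bounds, using $s<q$. The third follows from $h(0)-h(1)=\theta\,\Pp(\mathrm{Bin}(k-1,q)=\lfloor sk\rfloor)$.

Put $\varepsilon=\delta/4$ and $m=\lfloor n^\varepsilon\rfloor$, and choose $L$ with $(1+\theta^L)^k\le n^\varepsilon$. Let $\varphi=\one_{B_y}-\mu$ and $S(y)=\sum_v\varphi(X_v)$. We claim that whp, uniformly in $y$,
\begin{equation}\label{eq:scan}
\frac{S(y)}\Lambda=\sum_{u\le m}\xi_u\,\frac{h(d_H(X_u,y))}p+O(n^{-\gamma\varepsilon/3}).
\end{equation}
Condition on a good tree and fix $y$. It suffices to prove~\eqref{eq:scan} up to an event of probability smaller than every power of $n$.

\emph{An upper bound for weighted sums.} Let $0\le g\le p$ with $\Av g=\mu$. Let $\omega_v\ge0$ be weights with total $\omega$, and with total at most $\omega'$ on every ball of radius $2L$ in the tree. Then
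\begin{equation}\label{eq:weighted}
\E\Big(\sum_v\omega_vg(X_v)\Big)^j\le j!\,\big(n^\varepsilon\omega\mu+j\omega'p\big)^j .
\end{equation}
Indeed, order $v_1,\dots,v_j$ by increasing depth. Suppose $v_j$ is at distance more than $2L$ from the root and from the other $v_i$. Then no other $v_i$ lies below the $L$-th ancestor of $v_j$, so $g(X_{v_j})$ has conditional mean at most $\|P^Lg\|_\infty\le n^\varepsilon\mu$. The remaining choices of $v_j$ have total weight at most $j\omega'$. Induction gives~\eqref{eq:weighted}.

\emph{Fluctuations.} Let $Z_\ell(u)$ count the descendants of $u$ exactly $\ell$ generations below it. Revealing the words in order of arrival gives $S(y)=\E[S(y)\mid X_1,\dots,X_m]+\sum_{\ell\ge0}M_\ell$, with the martingale sums
\[
M_\ell=\sum_{u>m}Z_\ell(u)\big(P^\ell\varphi(X_u)-P^{\ell+1}\varphi(X_{\pa(u)})\big).
\]
For $\ell>L$,~\eqref{eq:mix} gives $|P^\ell\varphi|\le\mu kn^\varepsilon\theta^\ell$. By (T3), the increment of $\sum_{\ell>L}M_\ell$ at $u$ is at most $\mu n^{\varepsilon+o(1)}(n/u)^{\rho(\theta)}$. As $\rho(\theta)<\frac12$, Azuma's inequality bounds this sum by $\mu n^{1/2+2\varepsilon}\le n^{-2\varepsilon}\Lambda$.

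For $\ell\le L$, by (T2) and~\eqref{eq:ball}, the increments of $M_\ell$ are at most
\[
I_\ell=\|P^\ell\one_{B_y}\|_\infty\max_{u>m}Z_\ell(u)\le n^{-\gamma\varepsilon+o(1)}\Lambda .
\]
Its predictable variance is at most $\|P^\ell\one_{B_y}\|_\infty\sum_v\omega_vg(X_v)$, where $g=P^{\ell+1}\one_{B_y}$ and $\omega_v=\sum_{u>m,\,\pa(u)=v}Z_\ell(u)^2$. By (T2) and $\gamma<\frac12$, we have $\omega\le n^{1+o(1)}$ and $\omega'\le n^{\gamma+o(1)}\max_{u>m}Z_\ell(u)$. So~\eqref{eq:weighted} with large $j$ bounds the variance by
\[
n^{o(1)}\big(n^{1+\varepsilon}\mu+I_\ell\Lambda\big)\le n^{-\gamma\varepsilon+o(1)}\Lambda^2 .
\]
Freedman's inequality~\cite{Fre} states that a martingale with increments at most $I$ in modulus deviates by $x$, while having predictable variance at most $V$, with probability at most $2\exp(-x^2/(2V+2Ix))$. It gives $|M_\ell|\le n^{-\gamma\varepsilon/3}\Lambda$.

\emph{The conditional mean.} It equals $\sum_{u\le m}\sum_\ell Z'_\ell(u)P^\ell\varphi(X_u)$, where $Z'_\ell(u)\le Z_\ell(u)$ counts only those descendants whose last ancestor in $\{1,\dots,m\}$ is $u$. We have $\sum_{u\le m}|Z_1'(u)-\deg^+(u)|\le m$. So the terms with $\ell=1$ give the main term of~\eqref{eq:scan}. By~\eqref{eq:ball}, (T2) and (T3), everything else is at most
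\[
2m+m\,n^{\gamma-\delta+o(1)}p+m\,\mu\,n^{\varepsilon+\rho(\theta)+o(1)}=O(n^{-2\varepsilon}\Lambda).
\]
This proves~\eqref{eq:scan}.

\emph{The score.} Put $\sco(y)=S(y)/\Lambda$ if $y$ maximises $S$ among the words at distance less than $qk/4$ from $y$, and $\sco(y)=0$ otherwise. If $\delta$ is small, then whp $X_1,\dots,X_m$ have pairwise distances at least $qk/2$. So at most one of them is at distance less than $qk/4$ from a given $y$. By~\eqref{eq:ball}, the others can be absorbed into the error term of~\eqref{eq:scan}.

Suppose $S(y)\ge a\Lambda$. Then $y$ is at distance less than $qk/4$ from some $X_u$ with $\xi_u\ge a/2$. As $h(1)\le(1-\theta/k)p$, we have $S(X_u)>S(y)$ unless $y=X_u$. With~\eqref{eq:tight}, this gives (S1). For fixed $v$, the same comparison shows that whp $\sco(X_v)=\xi_v+o(1)$, which gives (S2) and (S3).\qed

\subsection{Proving Lemma~\ref{lem:score} for $\alpha\le0$}\label{sec:katz}

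Now $cD_{1/2}(q)>1$. We build an approximation $G$ of the tree on the $n$ observed copies, and rank them by a version of Katz centrality~\cite{Katz}. The constants $\eta,\delta>0$ below are small, with $\delta$ depending on $\eta$. We condition on a good tree, and call a pair of vertices \emph{false} if it is not an edge of the tree.

\emph{Step 1: the graph.} Write $k=k_1+k_2$, with $k_2$ of order $\log n$ and $\liminf k_1D_{1/2}(q)/\log n>1$. Join two copies if their overlap on the first $k_1$ bits is at least $\theta-\eta$. Then delete all edges at vertices of degree above $\log^2n$, and call the result $G_1$. Let $G$ consist of those edges of $G_1$ whose overlap on the last $k_2$ bits is also at least $\theta-\eta$.

A given vertex is joined to a false partner with probability at most $n^{-2\delta}$. Indeed, by (T2) it has $n^{o(1)}$ false partners within a fixed distance $L$, each with mean overlap at most $\theta^2$. For large $L$, each of the others passes the first test with probability at most $n^{-1-3\delta}$, by~\eqref{eq:mix} and a Chernoff bound. In view of (T1),
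\begin{equation}\label{eq:miss}
\Pp(e\notin G)\le n^{-\delta}\qquad\text{for each tree edge }e .
\end{equation}
We also claim that, for any $j$ vertex-disjoint false pairs,
\begin{equation}\label{eq:false}
\Pp(\text{all $j$ pairs pass the second test}\mid G_1)\le n^{-\delta j}.
\end{equation}
Given the tree, the last $k_2$ bits are independent of $G_1$. Write the pairs as $(u,w)$ with $u>w$. The $jk_2$ variables $(X_{u,i}-\theta X_{\pa(u),i})X_{w,i}$ are martingale differences in the order of $u$. By Azuma's inequality, their sum exceeds $\eta jk_2$ with probability at most $e^{-\eta^2jk_2/8}$.

If it does not, and all pairs pass, then all but a fraction $\eta/\theta$ of the equalities $X_{\pa(u),i}=X_{w,i}$ hold. We have $w\ne\pa(u)$, and the vertices $w$ are distinct. So any fixed set of at least $jk_2/2$ of these equalities involves at least $jk_2/2$ bits, and forces at least $jk_2/4$ of them to equal a bit of an older vertex. This has probability at most $(1-q)^{jk_2/4}$. For small $\eta$, a union bound over the set of failed equalities proves~\eqref{eq:false}.

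\emph{Step 2: centrality.} Choose $t\in(0,1)$ with $\sigma=\rho(t)=\delta/5$. Put
\[
\Phi_G(v)=\sum_wt^{d_G(v,w)},\qquad\Phi_T(v)=\sum_wt^{d_T(v,w)},\qquad\Phi^\downarrow(v)=1+tA_v^t(n).
\]
By (T3),
\begin{equation}\label{eq:anc}
\Phi_T(v)\le\sum_{u\preceq v}t^{d_T(u,v)}\Phi^\downarrow(u)\le n^{\sigma+o(1)}.
\end{equation}
Call $v$ \emph{central} if $\Phi_T(v)\ge n^{\sigma-\sigma^2}$. Then there is a $u\preceq v$ with $t^{d_T(u,v)}u^{-\sigma}\ge n^{-\sigma^2-o(1)}$. This allows $n^{\sigma+o(1)}$ values of $u$ and, by (T3), $n^{\sigma+\sigma^2+o(1)}$ values of $v$ for each $u$. So there are at most $n^{3\sigma}$ central vertices.

For an edge $e$ of $G_1$, let $U(e)$ consist of its endpoints and their $G_1$-neighbours. First moments based on~\eqref{eq:miss},~\eqref{eq:false} and (T1) show that the following hold whp. No central vertex lies in $U(e)$ for a false edge $e$ of $G$. Central vertices have the same neighbours in $G$ as in the tree. Finally, $\Phi_G(v)\ge\Phi_T(v)-1$ for all central $v$, because missing edges cause a total expected loss of at most $n^{4\sigma-\delta+o(1)}$.

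\emph{Step 3: false edges add little.} We show that whp
\begin{equation}\label{eq:katz}
\Phi_G(v)\le\Phi_T(v)+o(n^\sigma)\qquad\text{for all }v .
\end{equation}
Let $\mathcal M$ be a maximal matching among the false edges of $G$. Every false edge of $G$ has both endpoints in $U(e)$ for some $e\in\mathcal M$. Fix $v$, and put $D(e)=d_G(v,U(e))$ and $\Xi=\sum_{e\in\mathcal M}t^{D(e)}$. Cut each geodesic from $v$ after its last false edge. Since the sets $U(e)$ contain no central vertex, we get
\[
\Phi_G(v)\le\Phi_T(v)+n^{\sigma-\sigma^2+o(1)}\,\Xi .
\]
The terms of $\Xi$ with $D(e)>\log^2n$ sum to $o(1)$, and we drop them.

Give each $e\in\mathcal M$ a predecessor by looking at one geodesic from $v$ to $U(e)$. If it has no false edge, the predecessor is $v$, with $U(v)=\{v\}$ and $D(v)=0$. Otherwise it is an $e'\in\mathcal M$ such that $U(e')$ contains the last false edge, and then $D(e')<D(e)$. In both cases
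\[
t^{D(e)}\le t^{D(e')}\,\Theta(e',e),\qquad\text{where }\Theta(e',e)=t^{d_T(U(e'),U(e))}\le1 .
\]
By~\eqref{eq:anc} and the degree bound, $\sum_{e\in G_1}\Theta(e',e)\le n^{\sigma+o(1)}$.

A term of $\Xi^j$ gives $j$ chains of predecessors, each of length at most $\log^2n+1$. Together they form a tree of vertex-disjoint false edges, and the term is at most the product of $\Theta$ over the links of this tree. By~\eqref{eq:false}, each of these edges costs a factor $n^{-\delta}$ in expectation. Add the chains one at a time, choosing first the point where the new chain leaves the earlier ones. This gives
\[
\E[\Xi^j\mid G_1]\le\Big(j(\log^2n+2)\sum_{i\ge0}n^{(\sigma-\delta+o(1))i}\Big)^j=n^{o(1)}.
\]
Markov's inequality with large $j$ and a union bound over $v$ prove~\eqref{eq:katz}.

\emph{Step 4: the score.} Let $\hat v$ maximise $\Phi_G$, and give it score $1$. For any other $v$ in its component, let $v'$ be the next vertex on a $G$-geodesic from $v$ to $\hat v$, and give $v$ the score
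\[
\frac{\Phi_G(v)-t\,\Phi_G(v')}{t(1-t^2)\,n^\sigma}.
\]
All other vertices get score $0$. The score of a word is the largest score of a copy carrying it, or $0$ if there is none. Since $X_1,\dots,X_K$ are distinct whp for every $K$, it suffices to check (S1)--(S3) for vertices. For neighbours $v,v'$ in the tree,
\begin{equation}\label{eq:side}
\Phi_T(v)-t\,\Phi_T(v')=(1-t^2)\sum_{w\text{ closer to }v\text{ than to }v'}t^{d_T(v,w)} .
\end{equation}

By~\eqref{eq:tight}, whp all vertices of bounded depth are central. There, $G$ agrees with the tree and $\Phi_G=\Phi_T+o(n^\sigma)$. Conversely, suppose $\Phi_G(v)\ge an^\sigma$. By~\eqref{eq:katz} and~\eqref{eq:anc}, some $u\preceq v$ has $t^{d_T(u,v)/2}\Phi^\downarrow(u)\ge\frac12(1-\sqrt t)\,an^\sigma$. So by~\eqref{eq:tight}, the largest depth of such a $v$ is tight.

This applies to $\hat v$, since $\Phi_G(\hat v)\ge\Phi_G(1)$. If $\hat v\ne1$, then~\eqref{eq:side} for $\hat v$ and its parent gives
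\[
(1-t^2)\Phi^\downarrow(\hat v)\ge(1-t)\Phi_T(1)-o(n^\sigma).
\]
Hence the label $K_n:=\hat v$ is tight.

Let $v\ne\hat v$ have bounded depth. If $v$ is not an ancestor of $\hat v$, and in particular if $v>K_n$, then $v'=\pa(v)$, and by~\eqref{eq:side} its score is $\xi_v+o(1)$. Together with~\eqref{eq:tight}, this proves (S1) and (S3). If $v$ is an ancestor of $\hat v$, the sum in~\eqref{eq:side} includes the subtree of one of the first two children $u$ of the root. The score of $v$ is then at least $t^{K_n}\xi_u-o(1)$. In both cases (S2) follows from~\eqref{eq:tight}.\qed

\end{document}
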